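# Optimal algorithms for global optimization on the average: the Wiener measure and Gaussian priors of finite smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a random function on $[0,1]^d$ from function values. The function is a centered Gaussian field whose Cameron–Martin space is the Sobolev space of order $\nu+d/2$, up to conditions at finitely many points. For all $d\ge1$ and $\nu>0$, the least mean error attainable with $n$ adaptively chosen values is $\exp(-\Theta(n^{2\nu/(2\nu+d)}))$. For the Wiener measure this is $\exp(-\Theta(\sqrt n))$. The optimal method needs no information about the covariance except $\nu$. If only the mean number of values is bounded by $n$, the order is unchanged for $\nu<2$, but it improves to $\exp(-\Theta(n^{2\nu/d}))$ for Matérn fields with $\nu>2$. For $\nu<2$ we also determine the cost of error $\varepsilon$ with a small failure probability $\eta\ge\varepsilon$. Randomization changes none of these orders.

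## 1 Introduction

Let $X=[0,1]^d$. Given a continuous $g:X\to\mathbb R$, we want to find, from few function values, a point $x_*$ with small error $g(x_*)-\min g$. Horn (2006) found the worst case complexity for Lipschitz functions whose level sets

$$A(g,\delta)=\{x\in X: g(x)\le \min g+\delta\}$$

have volume $O(\delta^{d/2})$. He remarked that an average case analysis might be more realistic, and that little was known about it even for the Wiener measure. We carry out this analysis. A level set condition is again the key, but here it is proved instead of assumed.

Let $W$ be a centered Gaussian random element of $C(X)$ with Cameron–Martin space (reproducing kernel Hilbert space) $\mathcal H$. Let $\nu>0$ and $s=\nu+d/2$. Throughout we make two assumptions.

**(G1)** Every $\phi\in\mathcal H$ has an extension $\tilde\phi\in H^s(\mathbb R^d)$ with $\|\tilde\phi\|_{H^s}\le C_0\|\phi\|_{\mathcal H}$.

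**(G2)** There is a finite set $Z\subset X$ such that every $\phi\in C_c^\infty(\mathbb R^d\setminus Z)$ satisfies $\phi|_X\in\mathcal H$ and $\|\phi|_X\|_{\mathcal H}\le C_0\|\phi\|_{H^s}$.

The Wiener measure has $\nu=1/2$ and $Z=\{0\}$. Matérn fields, the usual priors of Bayesian optimization, have $Z=\emptyset$. Section 4 gives further examples.

For a method $S$, let $\Delta(S,g)$ be its error on $g$ and $\operatorname{cost}(S,g)$ its number of oracle calls. Allowing adaptive and randomized methods, we define

$$e_n=\inf\{\mathbb E\,\Delta(S,W):\operatorname{cost}(S,\cdot)\le n\},\qquad \bar e_n=\inf\{\mathbb E\,\Delta(S,W):\mathbb E\operatorname{cost}(S,W)\le n\}.$$

Further, $n(\varepsilon,\eta)$ is the least $n$ such that some method with at most $n$ calls has $P(\Delta(S,W)>\varepsilon)\le\eta$. Put

$$\alpha=\frac{2\nu}{2\nu+d}.$$

Our main result is that, for all $d$ and $\nu$ and large $n$,

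$$\log(1/e_n)\asymp n^{\alpha}.\tag{1}$$

For bounded mean cost, the answer changes at $\nu=2$:

$$\log(1/\bar e_n)\asymp\begin{cases}n^{\alpha},&\nu<2,\\ n^{2\nu/d},&\nu>2\text{ and }Z=\emptyset.\end{cases}\tag{2}$$

For $\nu<2$ there is an $\eta_0>0$ such that, uniformly for small $\varepsilon$ and $\varepsilon\le\eta\le\eta_0$,

$$n(\varepsilon,\eta)\asymp\log\frac1\varepsilon\,\Big(\log\frac{\log(1/\varepsilon)}{\eta}\Big)^{d/(2\nu)}.\tag{3}$$

All constants may depend on $d$, $\nu$ and the law of $W$. We do not determine $\bar e_n$ in the cases omitted from (2), nor $n(\varepsilon,\eta)$ for $\nu\ge2$.

Section 2 contains the level set estimate and the deterministic methods that give the upper bounds. Section 3 contains the lower bounds. In Section 4 we apply the results to standard priors.

### 1.1 Some known complexity results

For the Wiener measure, Ritter (1990) showed that the best non-adaptive methods have mean error of order $n^{-1/2}$. Calvin (2004) showed that adaptive methods cannot converge exponentially. Calvin (2007) proved, for a conditioned Wiener measure, that mean error $\varepsilon$ requires order $\log(1/\varepsilon)\log\log(1/\varepsilon)$ values. Lower bounds for integrated Wiener measures are in Calvin (2011a). On the positive side, Calvin (2011b) obtained a rate of type $\exp(-c\sqrt n)$ in probability. Calvin, Hefter and Herzwurm (2017) obtained every polynomial rate in the mean.

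In several variables, Grünewälder et al. (2010) gave polynomial bounds for priors with Hölder continuous covariance. On the unit ball of a Matérn space $\mathcal H$, the worst case error is of order $n^{-\nu/d}$, see Bull (2011). For Lipschitz functions, Bachoc, Cesari and Gerchinovitz (2021) and Zhao (2026) express the cost of a certified answer through the level sets of the objective.

**Remark 1** Two papers are particularly close to ours.

Grill, Valko and Munos (2018) optimize Brownian motion to accuracy $\varepsilon$, with probability $1-\varepsilon$, at mean cost $O(\log^2(1/\varepsilon))$. So the upper bound in (2) for the Wiener measure is essentially theirs. Their count of near-optimal points uses the decomposition of the path at its extremum, which is special to Brownian motion. We show that their cost is optimal and that it can be achieved with a fixed budget.

De Freitas, Smola and Zoghi (2012) treat priors with a four times differentiable covariance and a non-degenerate optimum. They obtain the error $\exp(-cn/(\log n)^{d/4})$ with high probability. By (1), no such bound holds for the mean error under (G1) and (G2).

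To our knowledge, the order of $\log(1/e_n)$ was not known for any prior of our class.

## 2 Optimization algorithms

A deterministic method chooses each knot, the decision to stop, and its output as Borel functions of the values seen so far. A randomized method also uses a seed independent of $W$. Only oracle calls are counted. The letters $c,C$ denote positive constants that may change from line to line.

We use four standard facts. For the first three see Lifshits (1995).

- **Cameron–Martin formula.** There are jointly Gaussian variables $\langle W,\phi\rangle\sim N(0,\|\phi\|_{\mathcal H}^2)$, linear in $\phi\in\mathcal H$, such that for Borel sets $E\subset C(X)$
$$P(W\in E-\phi)=\mathbb E\big[1_E(W)\exp\big(\langle W,\phi\rangle-\tfrac12\|\phi\|_{\mathcal H}^2\big)\big].\tag{4}$$
Applying this to $E-\phi$ and $-\phi$, and using Cauchy–Schwarz, gives
$$P(W\in E-\phi)\ge P(W\in E)^2\exp(-\|\phi\|_{\mathcal H}^2).\tag{5}$$
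- **Concentration.** If a continuous seminorm $q$ on $C(X)$ satisfies $q(\phi)\le a\|\phi\|_{\mathcal H}$, then $P(q(W)>\mathbb Eq(W)+at)\le e^{-t^2/2}$.
- **Dudley's bound.** Let $Y$ be a continuous centered Gaussian field on $X$ with $\operatorname{Var}Y(x)\le1$ and $\operatorname{Var}(Y(x)-Y(y))\le\|x-y\|_\infty^{2\beta}$. Then $\mathbb E\max|Y|\le C(d,\beta)$.
- **Correlation inequality** (Royen 2014). For continuous seminorms $q_i$ we have $P(q_i(W)\le a_i\text{ for all }i)\ge\prod_iP(q_i(W)\le a_i)$.

A *cube* is a closed axis-parallel cube $Q\subset X$ whose side $h$ is a power of two. We write $\mathcal D_j$ for the dyadic cubes of side $2^{-j}$, $B(y,r)$ for closed balls in the maximum norm, and $\|u\|_Q=\max_Q|u|$.

Let $m=\lfloor\nu\rfloor+1$. The *nodes* of $Q$ are the centers of its $m^d$ subcubes of side $h/m$. Let $I_Qu$ be the polynomial of degree less than $m$ in each variable that interpolates $u$ at the nodes, and put

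$$\zeta_Q(u)=h^{-\nu}\|u-I_Qu\|_Q .$$

**Lemma 2** *The following hold under (G1) alone, with constants depending only on $d,\nu,C_0$.*

1. *If $Q_1,Q_2,\dots$ are cubes with distinct sides, then $\sum_i\zeta_{Q_i}(\phi)^2\le C\|\phi\|_{\mathcal H}^2$ for all $\phi\in\mathcal H$.*
2. *For every cube, $\mathbb E\zeta_Q(W)\le C$ and $P(\zeta_Q(W)>t)\le Ce^{-ct^2}$.*

**Proof.** Let $\beta=\min\{\nu,1\}/2$ and $h=2^{-j}$. Define

$$|u|_Q=\|u\|_Q+\sup_{x\ne y\in Q}\,(h/\|x-y\|_\infty)^\beta\,|u(x)-u(y)|.$$

For $u_\omega(x)=e^{i\omega\cdot x}$ we have

$$|u_\omega-I_Qu_\omega|_Q\le C\min\{(h|\omega|)^m,(h|\omega|)^\beta\}.$$

For $h|\omega|\le1$, subtract the Taylor polynomial of degree $m-1$. For $h|\omega|>1$, estimate $u_\omega$ and $I_Qu_\omega$ separately.

Let $b_l$ be $2^{l\nu}$ times the integral of the modulus of the Fourier transform of $\tilde\phi$ over $2^{l-1}<|\omega|\le2^l$. For $l=0$, integrate over $|\omega|\le1$. Cauchy–Schwarz and (G1) give $\sum_lb_l^2\le C\|\phi\|_{\mathcal H}^2$. Fourier inversion gives

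$$h^{-\nu}|\phi-I_Q\phi|_Q\le C\sum_l2^{-\theta|l-j|}b_l,\qquad\theta=\min\{m-\nu,\nu-\beta\}>0.\tag{6}$$

Young's inequality proves 1.

The standard deviation of a continuous linear functional of $W$ is its norm on $\mathcal H$. So by (6), Dudley's bound applies to a constant multiple of $h^{-\nu}(W-I_QW)$, rescaled from $Q$ to $X$. This bounds the mean, and concentration bounds the tail. □

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and has compact support in $(-\frac12,\frac32)^d$. For $Q=z+[0,h]^d$ put

$$\psi_Q(x)=h^\nu\psi((x-z)/h).$$

Its support lies in the interior of the concentric cube $Q^+$ of side $2h$. We call $Q$ *free* if $Q^+\cap Z=\emptyset$. For a finite set $U$ of cubes, let $\psi_U=\sum_{Q\in U}\psi_Q$.

**Lemma 3** *Let $U$ be a finite set of free cubes in which cubes of equal side have disjoint interiors. Then $\|\psi_U\|_{\mathcal H}^2\le C_1|U|$. Consequently, for $b>0$,*

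$$P\big(\langle W,\psi_Q\rangle<-b\text{ for all }Q\in U\big)\le\exp(-b^2|U|/(2C_1)).\tag{7}$$

**Proof.** Let $u_j$ be the sum over the $k_j$ cubes of side $2^{-j}$. Their supports have bounded overlap. Hence $\|u_j\|_{H^\sigma}\le C_\sigma2^{j(\sigma-s)}\sqrt{k_j}$ for integers $\sigma\ge0$, and by Hölder's inequality for all real $\sigma\ge0$. Since $s>1/2$, for $j\le l$ we get

$$|\langle u_j,u_l\rangle_{H^s}|\le\|u_j\|_{H^{s+1/2}}\|u_l\|_{H^{s-1/2}}\le C2^{(j-l)/2}\sqrt{k_jk_l}.$$

Sum over $j,l$ and use (G2). The event in (7) implies $\langle W,\psi_U\rangle<-b|U|$, so (7) is a Gaussian tail bound. □

We can now prove the level set estimate. Let

$$\mathcal T_J(g)=\bigcup_{j=0}^J\{Q\in\mathcal D_j:Q\cap A(g,2^{-j\nu})\ne\emptyset\}.$$

This set is a *tree*: with each cube other than $X$ it contains the dyadic parent. The next theorem says that the tree has boundedly many cubes per level on average, outside an exponentially rare event.

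**Theorem 4** *There is a constant $C$ such that for every $f\in C(X)$, every $J\ge0$ and every integer $t\ge1$,*

$$P(|\mathcal T_J(f+W)|\ge t)\le C^{J+1}e^{-t/C}.$$

No regularity of $f$ is needed. The proof lowers the function on a set of near-optimal cubes and recovers that set from the result. It is a multiscale relative of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987), combined with a Peierls count of trees.

**Proof.** *Step 1: recovery.* Choose an integer $a$ with $2^{-a\nu}\le1/4$. Give the cube $2^{-j}(z+[0,1]^d)$ the color $(j\bmod a,\ z\bmod 2)$. There are $a2^d$ colors. Bumps $\psi_Q$ of the same level and color have disjoint supports.

Fix a color, and consider sets $U$ of free dyadic cubes of this color and of level at most $J$. The *profile* of $U$ is $(|U\cap\mathcal D_j|)_{j\le J}$. Put

$$E_U=\{w:U\subset\mathcal T_J(f+w)\}.$$

We claim that for different sets $U$ of the same profile, the sets $E_U-2\psi_U$ are disjoint.

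Suppose that $w$ belongs to those of $U$ and $U'$. Put $g=f+w+2\psi_U$ and $g'=f+w+2\psi_{U'}$. Let $j$ be the coarsest level at which $U$ and $U'$ differ. Since the profiles agree, there are cubes $Q\in U\setminus U'$ and $Q'\in U'\setminus U$ of level $j$. Choose

$$x\in Q\cap A(g,2^{-j\nu}),\qquad x'\in Q'\cap A(g',2^{-j\nu}).$$

Adding $g(x)-g(x')\le2^{-j\nu}$ and $g'(x')-g'(x)\le2^{-j\nu}$ gives

$$(g-g')(x)-(g-g')(x')\le2\cdot2^{-j\nu}.$$

In $\psi_U-\psi_{U'}$ the coarser levels cancel. Level $j$ contributes $2^{-j\nu}$ at $x$ and $-2^{-j\nu}$ at $x'$. The finer levels together contribute at most $2^{-j\nu}/3$ in modulus at each point. So the left side is at least $\frac83\,2^{-j\nu}$, a contradiction.

*Step 2: tame cubes.* Let $b>0$ be a constant, chosen in Step 3. Call a free cube *tame* if $\langle W,\psi_Q\rangle\ge-b$, and *wild* otherwise. By (4) and Lemma 3,

$$P(W\in E_U,\text{ all cubes of }U\text{ are tame})\le e^{(2b+2C_1)|U|}\,P(W\in E_U-2\psi_U).$$

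Let $Y$ be the number of tame cubes of our color in $\mathcal T_J(f+W)$. Sets of size $k$ have at most $\binom{k+J}{J}\le2^{k+J}$ profiles. Summing the last inequality and using Step 1, we get

$$\mathbb E\binom Yk\le2^{k+J}e^{(2b+2C_1)k}.$$

With $\rho=\frac14e^{-2b-2C_1}$, the binomial theorem gives

$$\mathbb E(1+\rho)^Y\le2^{J+1}.\tag{8}$$

*Step 3: wild cubes.* There are at most $2^{2^dt}$ trees with $t$ cubes, since a tree is specified by listing, in breadth-first order, which children are present. By (7), the probability that one of them contains at least $t/2$ wild cubes is at most

$$2^{2^dt}\,2^t\exp(-b^2t/(4C_1)).$$

Choose $b$ so that this is at most $e^{-t}$ for all $t$.

Outside this event, suppose that $|\mathcal T_J(f+W)|\ge t$. Then $\mathcal T_J(f+W)$ contains a tree with exactly $t$ cubes. At most $3^d|Z|$ cubes per level are not free. So some color has

$$Y\ge\frac{t/2-3^d|Z|(J+1)}{a2^d}.$$

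Markov's inequality and (8), summed over the colors, complete the proof. □

Our methods refine cubes in the manner of Perevozchikov (1990) and Horn (2006). The parameters are a number $T\ge1$ and levels $0=j_0<j_1<\cdots$. We write $\tau_j=T2^{-j\nu}$ and start with $\mathcal L_0=\{X\}$.

> **step $i$:**
>
> for each $Q\in\mathcal L_i$: call the oracle at the nodes of $Q$, and set $p_Q:=I_Qg$;
>
> set $\mu_i:=\min_{Q\in\mathcal L_i}\min_Qp_Q$, and call the oracle at a point $x_i$ where this minimum is attained;
>
> let $\mathcal L_{i+1}$ consist of the cubes of $\mathcal D_{j_{i+1}}$ that lie in some $Q\in\mathcal L_i$ and contain a point with $p_Q\le\mu_i+2\tau_{j_i}$.
>
> **on stopping:** return the best point evaluated.

*Fig. 1. The basic method. Ties are broken lexicographically.*

We call step $i$ *accurate* if $\|g-p_Q\|_Q\le\tau_{j_i}$ for all $Q\in\mathcal L_i$.

**Lemma 5** *Suppose that steps $0,\dots,i$ are accurate. The $p_Q$ may be arbitrary continuous functions.*

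1. *Error estimation: $g(x_i)-\min g\le2\tau_{j_i}$.*
2. *Cost estimation: every cube of $\mathcal L_{i+1}$ meets $A(g,4\tau_{j_i})$. If $j_l=l$ for all $l$, and $i\le J$, then steps $0,\dots,i+1$ use at most $CT^{d/\nu}|\mathcal T_J(g)|$ calls.*

**Proof.** Assume inductively that a minimizer $x^*$ lies in some $Q\in\mathcal L_i$, and write $\tau=\tau_{j_i}$. Then $|\mu_i-\min g|\le\tau$, which gives 1. Moreover, $p_Q(x^*)\le\mu_i+2\tau$, so $x^*$ lies in a cube of $\mathcal L_{i+1}$. At any point that passes the test in Fig. 1, we have $g\le\mu_i+3\tau\le\min g+4\tau$.

Now let $j_l=l$, and let $a$ be the least integer with $2^{a\nu}\ge4T$. For $a\le l\le i$, each cube of $\mathcal L_{l+1}$ lies in a cube of $\mathcal T_J(g)\cap\mathcal D_{l-a}$. Each of the latter contains at most $2^{(a+1)d}$ of them. The levels $0,\dots,a$ contain at most $2\cdot2^{ad}$ cubes altogether. Since $2^{ad}\le CT^{d/\nu}$, the cost bound follows. □

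Let $S_n$ be the basic method with $T=n^{\alpha/2}$ and $j_i=i$, stopped after $n$ calls. It depends only on $d,\nu,n$. It also tolerates an unknown mean from the class

$$F_L=\{f\in C(X):\|f\|_X\le L,\ \zeta_Q(f)\le L\text{ for all cubes }Q\}.$$

By Taylor's theorem, $F_L$ contains a ball of the Hölder space of order $\nu$.

**Theorem 6** *There is a $c>0$ such that for every $L\ge0$ and all $n\ge n_0(L)$,*

$$\sup_{f\in F_L}\mathbb E\,\Delta(S_n,f+W)\le\exp(-cn^\alpha).$$

**Proof.** Let $g=f+W$ and $J=\lfloor\gamma n^\alpha\rfloor$ with a small constant $\gamma>0$. Let $n$ be so large that $T\ge2L$. By Lemma 2, the probability that $\zeta_Q(g)>T$ for some dyadic cube of level at most $J$ is at most $C2^{Jd}e^{-cn^\alpha}$. This is at most $e^{-J}$ if $\gamma$ is small and $n$ is large. By Theorem 4, $|\mathcal T_J(g)|\le CJ$ with probability at least $1-e^{-J}$.

Outside these two exceptional events, Lemma 5 shows that steps $0,\dots,J$ need at most

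$$CT^{d/\nu}J\le Cn^{1-\alpha}\gamma n^\alpha\le n$$

calls, again for small $\gamma$. The error is then at most $2T2^{-J\nu}$. In any case it is at most $2L+2\|W\|_X$, which has a finite second moment. Cauchy–Schwarz gives

$$\mathbb E\,\Delta(S_n,g)\le2T2^{-J\nu}+C(L+1)e^{-J/2}.\qquad□$$

If a larger failure probability is acceptable, we can afford a smaller $T$. We then have to avoid the union bound over all cubes.

**Theorem 7** *For all sufficiently small $\varepsilon$ and all $\varepsilon\le\eta\le1/2$,*

$$n(\varepsilon,\eta)\le C\log\frac1\varepsilon\,\Big(\log\frac{\log(1/\varepsilon)}\eta\Big)^{d/(2\nu)}.$$

**Proof.** Put $\ell=\log(1/\varepsilon)$ and $T=K\sqrt{\log(\ell/\eta)}$ with a large constant $K$. Use $j_i=i$ and a budget of $n$ calls. In step $i$, after evaluating all nodes, let $p_Q$ be the restriction to $Q$ of the conditional mean $p$ of $W$ given the data.

The conditional law of a Gaussian measure under adaptive information is the same as if the realized knots had been fixed in advance (Traub, Wasilkowski and Woźniakowski 1988, Chapter 6). So, given the data, $W-p$ is centered Gaussian. Its Cameron–Martin space is the subspace of $\mathcal H$ vanishing at the knots, which satisfies (G1). Also $I_Q(W-p)=0$. By Lemma 2, the conditional probability of $\|W-p_Q\|_Q>\tau_i$ is at most $Ce^{-cT^2}$. At most $n$ cubes are examined. Hence an inaccurate step occurs with probability at most $Cne^{-cT^2}$.

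Let $J$ be minimal with $2T2^{-J\nu}\le\varepsilon$. For small $\varepsilon$ we have $J\le C\ell$. By Theorem 4 and $\eta\ge\varepsilon$, we have $|\mathcal T_J(W)|\le C\ell$ with probability at least $1-\eta/2$.

Take $n=\lceil C'T^{d/\nu}\ell\rceil$ with $C'$ large. If the tree bound holds and no step is inaccurate, Lemma 5 shows inductively that steps $0,\dots,J$ are completed. The error is then at most $\varepsilon$. Finally, $Cne^{-cT^2}\le\eta/2$ if $K$ is large. □

For smooth priors we use a second level set estimate. It says that Horn's exponent $d/2$ holds in the mean. The argument is Minty's trick, which Carlier, Pegon and Tamanini (2023) use in a similar way for entropic optimal transport.

**Lemma 8** *Let $Z=\emptyset$. The mean number of cubes of $\mathcal D_j$ that meet $A(W,\delta)$ is at most $C(1+2^j\sqrt\delta)^d$.*

**Proof.** First let $h=2^{-j}$ and $\delta=h^2$. For $Q=z_Q+[0,h]^d$ put $\phi_Q(x)=z_Q\cdot x$. This function lies in $\mathcal H$ by (G2). Let $E_Q=\{w:Q\cap A(w,h^2)\ne\emptyset\}$.

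Suppose that $w$ lies in both $E_Q-\phi_Q$ and $E_{Q'}-\phi_{Q'}$. Adding the two near-optimality inequalities gives points $x\in Q$ and $x'\in Q'$ with

$$(z_Q-z_{Q'})\cdot(x-x')\le2h^2.$$

This forces $|z_Q-z_{Q'}|\le(\sqrt d+2)h$. So each $w$ lies in at most $C$ of the shifted sets. Let $\pi_1,\dots,\pi_d$ be the coordinate functions. By (4),

$$\sum_QP(W\in E_Q)\le\sum_Q\mathbb E\big[1_{E_Q-\phi_Q}(W)\,e^{-\langle W,\phi_Q\rangle}\big]\le C\,\mathbb E\exp\sum_{i=1}^d|\langle W,\pi_i\rangle|\le C.$$

For general $\delta<1$, apply this at the largest level $j'\le j$ with $4^{-j'}\ge\delta$, and subdivide. For $\delta\ge1$ the claim is trivial. □

**Theorem 9** *Let $\nu>2$ and $Z=\emptyset$. Then $\bar e_n\le\exp(-cn^{2\nu/d})$ for large $n$.*

**Proof.** For a large integer $J$, take $T=K\sqrt J$ and

$$j_{i+1}=\max\big\{j_i+1,\ \lfloor(\nu j_i-\log_2(4T))/2\rfloor\big\}.$$

Stop after the first step with $j_i\ge J$. No level exceeds $\nu J$, so the cost is always at most $C2^{d\nu J}$. Choose $K$ so large that, by Lemma 2, an inaccurate step occurs with probability at most $2^{-2d\nu J}$. That event contributes $O(1)$ to the mean cost. As in Theorem 6, the mean error is at most $e^{-cJ}$.

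On the complementary event, use Lemmas 5 and 8. If $j_{i+1}>j_i+1$, then $2^{j_{i+1}}\sqrt{4\tau_{j_i}}\le1$, so step $i+1$ contributes $O(1)$ to the mean cost. If $j_{i+1}=j_i+1$, it contributes at most

$$C+C\min\big\{2^{j_id},\ (T2^{-j_i(\nu-2)})^{d/2}\big\}.$$

The minima sum to $O(T^{d/\nu})$, since they form two geometric series that meet at $2^{j\nu}=T$.

Once $j_i\ge C\log(4T)$, we have $j_{i+1}\ge\frac{\nu+2}4j_i$. So there are $O(\log J)$ steps, and the mean cost is $O(J^{d/(2\nu)})$. Take $J=\lfloor cn^{2\nu/d}\rfloor$. □

**Remark 10** The variance and correlation length of $W$ play the role of the unknown Lipschitz constant in Horn's problem. The method $S_n$ needs neither, because the growing factor $T=n^{\alpha/2}$ absorbs them. The methods of Theorems 7 and 9 do use information about the covariance.

For $\nu<1$, the $p_Q$ in $S_n$ are constants, and the arithmetic cost is $O(n)$. For larger $\nu$ we make no claim about the work needed to minimize the $p_Q$.

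## 3 Optimality results

The lower bounds show that

- the method $S_n$ has the optimal rate for every $d$ and $\nu$,
- for $\nu<2$, a random number of calls does not improve this rate,
- randomization gives no better rate in any of (1), (2), (3).

As in Bakhvalov (1959) and Horn (2006), we hide a well where the method has not looked. Here we must also control the probability of the altered function, and we use many scales at once.

Call $w\in C(X)$ *$(J,k,K)$-flat* if there are a point $y\in2^{-J}\mathbb Z^d\cap X$ and a set $I\subset\{0,\dots,J\}$ with $k$ elements such that

$$B(y,2^{-j})\subset A(w,K2^{-j\nu})\setminus Z\qquad\text{for all }j\in I.$$

Fix an integer $r\ge1$ and a point $x_0\in2^{-r}\mathbb Z^d$ with $B(x_0,2^{-r})\subset X\setminus Z$. Put $R_j=B(x_0,2^{-j})$ for $j\ge r$, and $R_{r-1}=X$. For $j>r$ the cube $R_j$ is free and $R_j^+=R_{j-1}$.

**Lemma 11** *There are $K,p_0>0$ such that, for all large $J$ and $k=\lceil J/4\rceil$, the following hold.*

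1. *$W$ is $(J,k,K)$-flat with probability at least $e^{-CJ}$.*
2. *If $\nu<2$, this probability is at least $p_0$.*
3. *$W$ is $(r,1,K)$-flat with probability at least $1/2$.*

**Proof.** Part 3 holds because $\|W\|_X$ is finite.

*Part 1.* We first bound a small ball probability by a covering argument, in the spirit of Kuelbs and Li (1993). Let $G$ be the set of $w$ with

$$\|w\|_X\le K_0,\qquad\|w-I_{R_j}w\|_{R_j}\le K_02^{-j\nu}\quad(r\le j\le J).$$

By Lemma 2, for large $K_0$ each of these conditions holds for $W$ with probability at least $1/2$. The correlation inequality gives $P(W\in G)\ge2^{-J-1}$.

We split $G$ successively for $j=r,\dots,J$. Before stage $j$, any two functions in the same part differ by at most $C2^{-j\nu}$ on $R_j$. Split each part into a bounded number of pieces, according to the $m^d$ nodal values in $R_j$, so that the interpolants within a piece differ by at most $2^{-j\nu}$ on $R_j$. The functions within a piece then differ by at most $(2K_0+1)2^{-j\nu}$ on $R_j$, and the construction can continue.

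In the end there are at most $C^J$ parts. By Cauchy–Schwarz, independent copies $W,W'$ lie in the same part with probability at least $P(W\in G)^2C^{-J}$. Since $(W-W')/\sqrt2$ has the law of $W$, there is a constant $K_1$ such that

$$E=\{w:\|w\|_{R_j}\le K_12^{-j\nu}\text{ for }r-1\le j\le J\}$$

has probability at least $e^{-CJ}$.

Now put

$$\phi=2^\nu K_1\sum_{j=r+1}^{J+1}\psi_{R_j}.$$

By Lemma 3 and (5), the set $E-\phi$ also has probability at least $e^{-CJ}$.

Every term of $\phi$ is maximal at $x_0$. On $R_i\setminus R_{i+1}$, with $r-1\le i<J$, the term with $j=i+2$ vanishes. Hence $\phi(x_0)-\phi\ge K_12^{-i\nu}$ there. On $R_i$, with $i\ge r$, the terms with $j\le i$ are constant. Hence $\phi(x_0)-\phi\le C2^{-i\nu}$ there. For $w\in E$, the function $w-\phi+\phi(x_0)$ is therefore at least $-K_12^{-J\nu}$ on $X$ and at most $C2^{-i\nu}$ on $R_i$. Thus

$$R_i\subset A(w-\phi,K2^{-i\nu})\qquad(r\le i\le J),$$

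which proves 1.

*Part 2.* Shift the set $\{\|w\|_X\le K_0\}$ by a large negative multiple of $\psi_{R_{r+2}}$. By (5), there is a $p_0>0$ such that, with probability at least $2p_0$, all minimizers of $W$ lie in $R_{r+1}$.

For $y\in2^{-J}\mathbb Z^d\cap R_{r+1}$ consider the seminorm

$$q_y(w)=\sum_{r<j<J}\zeta_{B(y,2^{-j})}(w).$$

Lemma 2 gives $\mathbb Eq_y(W)\le CJ$ and $q_y(\phi)\le C\sqrt J\|\phi\|_{\mathcal H}$. By concentration and a union bound, there is a $K_2$ such that $\max_yq_y(W)\le K_2J$ with probability at least $1-e^{-J}$. For large $J$, both events hold with probability at least $p_0$.

On their intersection, take a minimizer $x^*$ and a grid point $y\in R_{r+1}$ with $\|x^*-y\|_\infty\le2^{-J}$. At least $J/4$ indices $r<j<J$ have $\zeta_Q(W)\le4K_2$, where $Q=B(y,2^{-j})$. For such an index put $p=I_QW$ and $\delta=\|W-p\|_Q\le C2^{-j\nu}$.

Since $\nu<2$, the polynomial $p$ is affine in each variable. The point $x^*$ lies in $B(y,2^{-j-1})$. So $p(x^*)$ is a convex combination of the vertex values of $p$, with all weights at least $4^{-d}$. Consequently

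$$\max_Qp-\min_Qp\le4^d\big(p(x^*)-\min_Qp\big)\le2\cdot4^d\delta.$$

Thus $Q\subset A(W,(2\cdot4^d+2)\delta)$. Also $Q\subset R_r\subset X\setminus Z$. □

**Lemma 12** *For each $K\ge1$ there are $c,C>0$ with the following property. Let $k\ge1$, $J\le Kk$ and $p\ge e^{-Kk}$. Let $M\ge1$ be a power of two with $kM^d\ge4(n+1)$. Let $S$ be a method, possibly randomized. Suppose that with probability at least $p$, the function $W$ is $(J,k,K)$-flat and $S$ makes at most $n$ calls. Then*

$$\eta:=P(\Delta(S,W)\ge2^{-J\nu})\ge\min\{p/4,\ c\,p\,k\exp(-CM^{2\nu})\}.$$

**Proof.** Assume $\eta<p/4$. Consider a pair $(y,I)$ as in the definition of flatness, with its balls contained in $X\setminus Z$. For each $j\in I$, choose by a fixed rule a dyadic cube of side $2^{-j-3}$ inside $y+(2^{-j-1},2^{-j})^d$. Split it into $M^d$ dyadic cubes. This associates with $(y,I)$ a family of $kM^d$ cubes $V$ with disjoint interiors. The side $2^{-j-3}/M$ of $V$ determines $j$.

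Let $V^-$ be the concentric cube of half the side. It is free, and $\psi_{V^-}$ is supported in the interior of $V$. Call $V$ *tame* if $\langle W,\psi_{V^-}\rangle\ge-b$.

By (7), the probability that in some family at least half of the cubes are not tame is at most

$$(2^J+1)^d\,2^{J+1}\,2^{kM^d}\exp(-b^2kM^d/(4C_1)).$$

Because $J\le Kk$ and $p\ge e^{-Kk}$, a sufficiently large constant $b$ makes this at most $p/4$.

For each cube $V$ occurring in some family, let $E_V$ be the event that

- $V$ is tame and $V\subset A(W,K2^{-j\nu})$,
- neither a knot nor the output of $S$ lies in the interior of $V$,
- $\Delta(S,W)<2^{-J\nu}$.

With probability at least $p/2$, the event in the hypothesis holds, the error is below $2^{-J\nu}$, and more than half of the cubes in every family are tame. The knots and the output then exclude at most $n+1\le kM^d/4$ cubes of a family that witnesses flatness. Therefore

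$$\sum_VP(E_V)\ge pkM^d/8.\tag{9}$$

Let $\phi_V=(K+1)(16M)^\nu\psi_{V^-}$. This function equals $(K+1)2^{-j\nu}$ on $V^-$. Apply (4) with the seed held fixed, and then integrate over the seed. Tameness and Lemma 3 give

$$P(E_V-\phi_V)\ge P(E_V)\exp(-CM^{2\nu}).\tag{10}$$

For $w\in E_V$, the method sees the same values on $w-\phi_V$ as on $w$, and returns the same point. The minimum has dropped by an amount between $2^{-j\nu}$ and $(K+1)2^{-j\nu}$. Hence

$$2^{-j\nu}\le\Delta(S,w-\phi_V)\le(K+2)2^{-j\nu},$$

and all minimizers of $w-\phi_V$ lie in the interior of $V$.

So, given the seed and the shifted function, the error leaves only boundedly many possibilities for $j$. For each of them, a minimizer determines $V$. The events $E_V-\phi_V$ thus have bounded overlap, and each is contained in $\{\Delta\ge2^{-J\nu}\}$. We conclude that $\sum_VP(E_V-\phi_V)\le C\eta$. Together with (9) and (10), this proves the lemma. □

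**Theorem 13** *There are $c,C,\eta_0>0$ such that the following hold for large $n$ and small $\varepsilon$.*

1. *For every $\nu$, we have $e_n\ge\exp(-Cn^\alpha)$.*
2. *If $\nu<2$, then $\bar e_n\ge\exp(-Cn^\alpha)$.*
3. *For every $\nu$, we have $\bar e_n\ge\exp(-Cn^{2\nu/d})$.*
4. *If $\nu<2$ and $0<\eta\le\eta_0$, then*
$$n(\varepsilon,\eta)\ge c\log\frac1\varepsilon\,\Big(\log\frac{\log(1/\varepsilon)}\eta\Big)^{d/(2\nu)}.$$

**Proof.** Flatness is preserved when $K$ increases, so we may enlarge $K$ to meet the conditions of Lemma 12. In each case $M$ is the least power of two allowed by that lemma.

1. Take $J=\lceil n^\alpha\rceil$, $k=\lceil J/4\rceil$ and $p=e^{-CJ}$, as in Lemma 11(1). Since $n\le J^{1+d/(2\nu)}$, we have $M^{2\nu}\le CJ$. By Lemma 12, the error is at least $2^{-J\nu}$ with probability at least $e^{-CJ}$.

2. A method of mean cost at most $n$ makes more than $2n/p_0$ calls with probability at most $p_0/2$. Argue as in 1, using Lemma 11(2), with $p=p_0/2$ and with $2n/p_0$ in place of $n$.

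3. Use Lemma 11(3) with $J=r$, $k=1$, $p=1/4$ and $4n$ in place of $n$. Then $M^d\le Cn$.

4. Let $\eta_0=p_0/5$. Let $J$ be maximal with $2^{-J\nu}>\varepsilon$, and put $k=\lceil J/4\rceil$. Suppose that a method with $n$ calls has $P(\Delta>\varepsilon)\le\eta$. Lemmas 11(2) and 12 give $\eta\ge cJ\exp(-CM^{2\nu})$. For small $\varepsilon$ this forces $M^{2\nu}\ge c\log(J/\eta)$ and $M\ge2$. By minimality of $M$,
$$4(n+1)>k(M/2)^d\ge cJ(\log(J/\eta))^{d/(2\nu)}.\qquad□$$

**Corollary 14** *Under (G1) and (G2), relation (1) holds for all $d$ and $\nu$. Relations (2) and (3) hold under the restrictions stated with them. Deterministic methods attain all these orders.*

**Proof.** Combine Theorems 6, 7, 9 and 13, and use $\bar e_n\le e_n$. □

**Remark 15** For $\nu>2$ and $Z=\emptyset$, the proofs explain why (1) and (2) differ. On a typical function, the method of Theorem 9 can skip most levels. With probability $e^{-O(J)}$, however, the function is flat around its minimum over $J$ scales. Such functions hardly affect the mean cost, but they determine the mean error when the budget is fixed.

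The function $\phi_V$ vanishes in a neighborhood of every knot. So the lower bounds remain valid if each call also returns all derivatives that exist at the knot.

## 4 Examples

**Wiener measures.** For the $q$-fold integrated Wiener process on $[0,1]$, with $q\ge0$, the space $\mathcal H$ consists of the $\phi\in H^{q+1}$ with $\phi(0)=\dots=\phi^{(q)}(0)=0$. Its norm is $\|\phi^{(q+1)}\|_{L_2}$. So (G1) and (G2) hold with $\nu=q+1/2$ and $Z=\{0\}$, and

$$\log(1/e_n)\asymp n^{(2q+1)/(2q+2)}.$$

The Brownian bridge has $\nu=1/2$ and $Z=\{0,1\}$.

For the Wiener measure itself, $S_n$ is very simple. At level $j$, it evaluates the midpoints of the current intervals. It then bisects those whose value is within $2n^{1/4}2^{-j/2}$ of the best value of that level.

**Matérn fields.** The spectral density is a multiple of $(\kappa^2+|\omega|^2)^{-s}$ with $\kappa>0$. Hence $\mathcal H$ is the restriction of $H^s(\mathbb R^d)$ to $X$, with an equivalent norm, and $Z=\emptyset$.

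**Lévy's fractional Brownian field.** For Hurst index $\nu\in(0,1)$, the space $\mathcal H$ consists of the real functions

$$\int(e^{i\omega\cdot x}-1)|\omega|^{-s}u(\omega)\,d\omega,\qquad u\in L_2,$$

restricted to $X$. The norm is a multiple of the least possible $\|u\|_{L_2}$. Taking for $u$ a multiple of $|\omega|^s\hat\phi$ gives (G2) with $Z=\{0\}$. For (G1), the frequencies $|\omega|>1$ contribute an $H^s$ function plus a constant. The remaining frequencies contribute a smooth function, because $\nu<1$. Multiplying by a cutoff gives the extension.

Fig. 2 lists the order of the number of calls needed for accuracy $\varepsilon$, with $\ell=\log(1/\varepsilon)$.

| prior | mean error, fixed budget | mean error, mean cost | fixed small failure probability |
|---|---|---|---|
| Wiener | $\ell^2$ | $\ell^2$ | $\ell\log\ell$ |
| once integrated Wiener | $\ell^{4/3}$ | $\ell^{4/3}$ | $\ell(\log\ell)^{1/3}$ |
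| Matérn, $\nu=1/2$ | $\ell^{1+d}$ | $\ell^{1+d}$ | $\ell(\log\ell)^{d}$ |
| Matérn, $\nu=3/2$ | $\ell^{1+d/3}$ | $\ell^{1+d/3}$ | $\ell(\log\ell)^{d/3}$ |
| Matérn, $\nu=5/2$ | $\ell^{1+d/5}$ | $\ell^{d/5}$ | not determined |

*Fig. 2. Complexity for some standard priors.*
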